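# On the Number of Local Minima of Deep Convolutional Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the local minima of the square loss of deep convolutional networks on noisy data. Consider a single-channel network with biases, stride one, a fixed filter size, $L$ layers and $n$ parameters. It is trained on an arbitrary bounded dataset perturbed by Gaussian noise, of size between $\alpha n$ and $L^{4/3}$, where $\alpha>1$. For the quadratic activation, we prove that the loss has $2^{(1/2+o(1))nL}$ nondegenerate local minima with high probability. This is the exponent of Bézout's bound on complex critical points. The same lower bound holds for GELU, SiLU, and every smooth activation with a generic local extremum, even if only non-global minima are counted. For monomial networks without biases, we show that in the worst case local minima attain the Euclidean distance degree, up to lower-order terms in the exponent.

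## 1 INTRODUCTION

Training a neural network with the square loss is a nearest point problem on its *neuromanifold*, the set of functions that the architecture can express. For polynomial activations this set is semi-algebraic, and its algebraic invariants limit how complicated the loss can be. Shahverdi, Marchetti and Kohn (2025) carried out this program for Convolutional Neural Networks (CNNs) with monomial activations. They bounded the number of critical points by a Euclidean distance degree, which for a fixed filter size and activation is $2^{\Theta(L^2)}$ in the depth $L$.

Such a bound includes saddles, maxima and non-real points, so it need not resemble the landscape seen in training. Indeed, classical random polynomial systems have on average only the square root of their Bézout number of real solutions (Shub and Smale, 1993). Shahverdi et al. therefore ask how many *local minima* there are. They also ask whether polynomial networks can tell us anything about non-polynomial activations.

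In this work we address both questions. We find that for deep quadratic CNNs with biases, real local minima alone attain the exponent of the algebraic bound on typical data. We also find that the same minima occur for activations used in practice, whose networks degenerate to quadratic ones.

### 1.1 Summary of Results

Our main result concerns single-channel CNNs with biases, stride one and a fixed filter size. Let $n$ be the number of parameters, modulo rescalings in the quadratic case. Take any bounded dataset of $N$ samples, where $\alpha n\le N\le L^{4/3}$ for a fixed $\alpha>1$, and add Gaussian noise of any fixed positive variance to the inputs and labels. Pure Gaussian data is a special case.

**Informal Theorem 1.1** (Section 4.2). *For the quadratic, GELU and SiLU activations, with probability tending to $1$ as $L\to\infty$, the loss has at least*
$$2^{(1/2-o(1))\,nL}$$
*nondegenerate local minima that are not global. For the quadratic activation, the constant $1/2$ is exact.*

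The number of minima is thus super-exponential in the number of parameters. The statement holds with high probability, which is stronger than a lower bound on the expectation. Note that $N>n$, so these minima do not come from overparametrization.

The exponent has a simple meaning. Near a local extremum of the activation, a layer can imitate the Chebyshev map $a\mapsto a^2-2$, which doubles angles. A parameter followed by $j$ such layers has about $2^j$ distinguishable values, and the average of $j$ is $L/2$. Turning this into a count requires two facts. First, the parameters must act on the outputs in quantitatively independent directions. Second, it must be possible to bring all $N$ outputs close to their labels, although $N>n$. We show that $o(L)$ layers suffice for this, so that the other layers remain free and generate the multiplicity.

Our second result concerns the bias-free model of Shahverdi et al. (2025).

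**Informal Theorem 1.2** (Section 4.3). *For every activation $x^r$ with $r\ge2$ and all strides, there is an open set of datasets with $\mathrm{gED}^{\,1-o(1)}$ local minima, where $\mathrm{gED}$ is the generic Euclidean distance degree of the neuromanifold.*

Hence no refinement of their bound, by Morse theory or otherwise, can improve its leading exponent for all generic datasets.

## 2 RELATED WORK

**Algebraic Counts.** The Euclidean distance degree is due to Draisma et al. (2016). Critical points of CNNs have been studied for linear activations by Kohn et al. (2022), and for monomial and generic polynomial ones by Shahverdi et al. (2025, 2026). Poggio and Liao (2017) used Bézout's theorem to suggest that deep polynomial networks have very many minimizers. We establish that a count of this kind has the correct exponent over the reals.

**Local Minima.** Auer, Herbster and Warmuth (1996) constructed datasets on which a single neuron has $\lfloor N/n\rfloor^n$ local minima. Spurious minima are also known for two-layer ReLU networks with Gaussian inputs (Safran and Shamir, 2018), and for smooth networks with suitably chosen labels (Ding, Li and Sun, 2022). For random data, the Kac–Rice formula gives information on the expected number of minima of generalized linear and shallow models (Maillard, Ben Arous and Biroli, 2020; Asgari, Montanari and Saeed, 2025). Deep networks have been treated by replacing the loss with a spin glass (Choromanska et al., 2015). To our knowledge, the typical growth rate of the number of minima had not been determined for the actual loss of a deep nonlinear network.

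**Techniques.** Iterated folding is a standard source of expressivity (Telgarsky, 2016). Many labels can be fitted with few parameters by means of the logistic map (Piantadosi, 2018), windings of tori (Yarotsky, 2021) or bit extraction (Vardi, Yehudai and Shamir, 2022). Our fitting step is a quantitative winding argument. We also borrow the small-ball approach to least singular values (Koltchinskii and Mendelson, 2015), the planting argument of Achlioptas and Coja-Oghlan (2008), the use of small shifts for lacunary series (Nazarov, 1994), and toric degenerations (Viro, 1984).

## 3 BACKGROUND

### 3.1 Convolutional Networks

Fix a filter size $k\ge2$ and put $p=k-1$. For $w\in\mathbb R^k$, write $(w\star x)[q]=\sum_{j=0}^p w[j]\,x[q+j]$. A CNN with weights $\mathbf w=(w_l,b_l)_{0\le l<L}\in\mathbb R^{(k+1)L}$ acts on $x\in\mathbb R^{d}$, $d=Lp+1$, by
$$\varphi_0=w_0\star x+b_0,\qquad \varphi_l=w_l\star\sigma(\varphi_{l-1})+b_l .$$
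The activation $\sigma$ and the scalar biases $b_l$ act entrywise. The output is the number $\varphi_{\mathbf w}(x)=\varphi_{L-1}$.

**Definition 1.** An activation $\sigma\in C^\infty(\mathbb R)$ is *folding* if there is $\zeta\in\mathbb R$ with $\sigma'(\zeta)=0$, $\sigma''(\zeta)\neq0$ and $\sigma'''(\zeta)\ne0$.

GELU and SiLU are folding (Appendix C). For a folding activation we set $\kappa=k+1$ and $n=(k+1)L$.

For the *quadratic* activation $\sigma(x)=x^2$, multiplying $(w_l,b_l)$ by $t\neq 0$ and $w_{l+1}$ by $t^{-2}$ preserves the function. In this case we work modulo these rescalings, on the set where $w_0,\dots,w_{L-2}\ne0$. The quotient is a manifold of dimension $n=kL+1$, covered by the $k^{L-1}$ charts $\{w_l[j_l]=1 \text{ for } l\le L-2\}$. We set $\kappa=k$. In both cases $n=\kappa L+O(1)$.

### 3.2 Data and Local Minima

The loss on a dataset $\mathcal D=(x_i,y_i)_{i\le N}$ is $\mathcal L(\mathbf w)=\sum_i(\varphi_{\mathbf w}(x_i)-y_i)^2$. A local minimum is *nondegenerate* if its Hessian is positive definite, and *spurious* if its value exceeds $\inf\mathcal L$. Let $\mu(\mathcal D)$ be the number of nondegenerate local minima, and $\mu_{\rm sp}(\mathcal D)$ the number of spurious ones among them.

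**Definition 2.** A *noisy dataset* of level $\varsigma>0$ is obtained from an arbitrary dataset with entries in $[-1,1]$ by adding an independent $\mathcal N(0,\varsigma^2)$ variable to every input entry and every label.

### 3.3 The Chebyshev Map

Let $T(a)=a^2-2$. Then $T^j(2\cos u)=2\cos(2^ju)$, and hence
$$(T^j)'(2\cos u)=2^j\,\frac{\sin(2^ju)}{\sin u}.\tag{1}$$
In the coordinate $u\in[0,\pi]$, the map $T$ becomes the tent map $g(u)=\min(2u,2\pi-2u)$, which preserves Lebesgue measure.

### 3.4 Two Inequalities

We will use two classical results. Here $|E|$ denotes Lebesgue measure, and $C,c>0$ are absolute constants.

**Theorem 3.1** (Turán–Nazarov; Nazarov, 1994). *If $P(u)=\sum_{j=1}^s c_je^{\mathrm i m_ju}$ with distinct integers $m_j$, and $E\subseteq[0,2\pi]$ has positive measure, then $\sum_j|c_j|\le(C/|E|)^{s-1}\sup_E|P|$.*

**Theorem 3.2** (from Cartan's estimate; Levin, 1996, Lecture 11). *Let $G$ be entire, with $|G|\le\Lambda$ on the disc $|t|\le12X$. If $|G|\le\tau\le\Lambda$ on a measurable set $E\subseteq[-X,X]$, then $|G|\le\Lambda(\tau/\Lambda)^{c|E|/X}$ on the disc $|t|\le X$.*

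## 4 CONVOLUTIONAL LANDSCAPES

In Sections 4.1 and 4.2 we fix $k\ge2$, $\varsigma>0$, $\alpha>1$, and a quadratic or folding activation. The dataset is noisy of level $\varsigma$, with
$$\alpha n\le N\le L^{4/3},$$
and $L$ is sufficiently large. Constants $C,c>0$ depend only on the fixed quantities and may change from line to line. All estimates are uniform in $N$ and in the unperturbed dataset. The longer proofs are given in the appendix.

We divide all the data by $\log L$. This amounts to a linear change of the weights and a constant factor in the loss. Put $K=\log^2L$. Every entry of the data now has density at most $K/2$, and lies in $[-1,1]$ with probability at least $1-L^{-20}$.

### 4.1 Geometry

We first choose coordinates in which the network is a perturbation of an iterate of $T$. For a folding activation, let
$$\psi_\eta(a)=\frac{2\,(\sigma(\zeta+\eta a)-\sigma(\zeta))}{\sigma''(\zeta)\,\eta^2}-2 .$$
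By Taylor's formula, $\psi$ extends smoothly to all $(\eta,a)\in\mathbb R^2$. It satisfies $\psi_0=T$ and $\partial_\eta\psi_\eta(a)|_{\eta=0}=\chi a^3$, where $\chi=\sigma'''(\zeta)/(3\sigma''(\zeta))\ne0$. Define
$$
\begin{aligned}
z_0&=x,\qquad z_l=\psi_{\eta_l}(a_{l-1})\quad(1\le l<L),\\
a_l[q]&=z_l[q]+\theta_{l,0}+\sum_{j=1}^p\theta_{l,j}\,z_l[q+j],\\
f_\theta(x)&=a_{L-1}[0]+\theta_*\,z_{L-1}[0].
\end{aligned}\tag{2}
$$
The vector $\theta\in\mathbb R^n$ collects the $\theta_{l,j}$, the $\eta_l$ and $\theta_*$. In the quadratic case every $\eta_l$ is frozen at $0$, and we put $\chi=0$. We write $\theta_l$ for the parameters with index $l$, and assign $\theta_*$ to layer $L-1$.

**Lemma 4.1.** *For a folding activation, there is a diffeomorphism $\theta\mapsto\mathbf w$ from $\{\theta:\eta_l\ne0\ \forall l\}$ onto $\{\mathbf w:w_l[0]\ne0\ \forall l\le L-2\}$ with $\varphi_{\mathbf w}=f_\theta$. For the quadratic activation, there is such a diffeomorphism from $\mathbb R^n$ onto the chart $\{w_l[0]=1\ \forall l\le L-2\}$.*

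*Proof.* In the folding case, substitute $\varphi_{l-1}=\zeta+\eta_la_{l-1}$. Then $\sigma(\varphi_{l-1})=\sigma(\zeta)+\tfrac12\sigma''(\zeta)\eta_l^2(z_l+2)$. Requiring the coefficient of $z_l[q]$ in $a_l[q]$ to be $1$ gives $\eta_1=w_0[0]$ and $\eta_{l+1}=\tfrac12\sigma''(\zeta)\eta_l^2w_l[0]$. These equations can be solved successively in either direction. Once the $\eta_l$ are fixed, the remaining parameters are related by invertible affine maps. In the quadratic case, take $\varphi_{l-1}=a_{l-1}$, so that $\sigma(\varphi_{l-1})=z_l+2$. ∎

From now on, we regard $\mathcal L$ as a smooth function of $\theta$ on all of $\mathbb R^n$.

By (1), the natural unit of length in layer $l$ is $2^{-(L-1-l)}$. We therefore define a diagonal map $S$ by $(S\xi)_l=2^{-(L-1-l)}\xi_l$. At $\theta=0$ and $x[q]=2\cos u_q$, we have $z_l[q]=a_l[q]=2\cos(2^lu_q)$. The gradient of $\xi\mapsto f_{S\xi}(x)$ at $0$ is then the vector $J(u)$, depending on $u=(u_0,\dots,u_p)$, given by
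$$
\frac{\langle J(u),\xi\rangle}{\sin(2^{L-1}u_0)}
=\sum_{l=0}^{L-1}\frac{\xi_{l,0}+2\sum_{j=1}^p\xi_{l,j}\cos(2^lu_j)}{\sin(2^lu_0)}
+\sum_{l=1}^{L-1}\frac{8\chi\,\xi_{l,\eta}\cos^3(2^{l-1}u_0)}{\sin(2^lu_0)}
+2\xi_*\cot(2^{L-1}u_0).\tag{3}
$$
Here $\xi_{l,\eta}$ is the coordinate corresponding to $\eta_l$. The next result plays the role of the regularity theorem of Shahverdi et al. (2025). We need it in a quantitative form that loses very little with depth.

**Proposition 4.2.** *For every $A\ge1$ there is $A'\ge2$ with the following property. If $L$ is large and $\|\xi\|_\infty=1$, then*
$$\big|\{u\in[0,\pi]^k:\ |\langle J(u),\xi\rangle|\le \exp(-\log^{A'}L)\}\big|\le\log^{-A}L .$$

*Proof.* See Appendix A.2. ∎

We fix a large $A$, depending on $k$ and $\alpha$ as specified in the proof of Proposition 4.4, and put
$$\tau=\exp(-\log^{A'}L),\qquad\varepsilon=\tau^2,\qquad\lambda=L^{-10}.$$

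**Definition 3.** An input $x$ is *$\theta$-tame* if $x\in[-1,1]^d$ and every entry $a_l[q]$ in (2) has the form $2\cos U_l[q]$ with $\lambda\le U_l[q]\le\pi-\lambda$.

A tame orbit is shadowed by an exact Chebyshev orbit.

**Lemma 4.3.** *Fix $\theta$ with $\|\theta\|_\infty\le\varepsilon$, and let $x$ be one of the noisy inputs. To each tame $x$ one can assign a shadow $\hat u\in[0,\pi]^k$ so that:*

1. *$x$ is tame with probability at least $1-L^{-7}$.*
2. *The law of $\hat u$, restricted to this event, has density at most $(2K)^k$.*
3. *If $x$ is tame and $\|\xi\|_\infty\le\varepsilon$, then $\|\nabla_\xi f_{\theta+S\xi}(x)-J(\hat u)\|_1\le L^C\varepsilon$ and $\|J(\hat u)\|_1\le L^C$.*
4. *If $\theta_l=0$ for all $l\ge\ell$, where $\ell\le L-2$, then $U_\ell[q]=g^\ell(\hat u_q)$ for $q\le p$.*

*Proof.* See Appendix A.1. ∎

Let $J_i=J(\hat u)$ for the shadow of $x_i$ if $x_i$ is tame, and let $J_i=0$ otherwise.

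**Definition 4.** A parameter $\theta$ with $\|\theta\|_\infty\le\varepsilon$ is *stable* if at least $(N+n)/2$ inputs are $\theta$-tame, and $\max_i|\langle J_i,\xi\rangle|\ge\tau\|\xi\|_\infty/n$ for all $\xi\in\mathbb R^n$.

Stability depends on the inputs only.

**Proposition 4.4.** *A fixed $\theta$ with $\|\theta\|_\infty\le\varepsilon$ is stable with probability at least $1-K^{-3N}$.*

*Proof.* The rows $J_i$ are independent. By Proposition 4.2 and Lemma 4.3, every fixed $\xi\ne0$ satisfies
$$\Pr\big(|\langle J_i,\xi\rangle|\le\tau\|\xi\|_\infty\big)\le\rho:=L^{-7}+(2K)^kK^{-A/2}.$$

Suppose that some $\xi$ with $\xi_e=\|\xi\|_\infty=1$ has $|\langle J_i,\xi\rangle|<\tau/n$ for all $i$. Delete coordinate $e$ from all rows. Among the shortened rows, choose a basis of their span of maximal volume, indexed by a set $I$ with $|I|<n$. By Cramer's rule, every shortened row is a combination of this basis with coefficients of modulus at most $1$.

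Let $\xi'$ be the solution of least Euclidean norm of $\xi'_e=1$ and $\langle J_i,\xi'\rangle=0$ for $i\in I$. Since $(\xi'-\xi)_e=0$, we get $|\langle J_i,\xi'-\xi\rangle|\le(n-1)\tau/n$ for all $i$. Hence $|\langle J_i,\xi'\rangle|\le\tau\|\xi'\|_\infty$ for all $i$.

For given $e$ and $I$, the vector $\xi'$ depends only on the rows in $I$. A union bound shows that the second condition of Definition 4 fails with probability at most $n2^N\rho^{N-n}$. The first fails with probability at most $2^NL^{-7(N-n)/2}$. Since $N-n\ge(1-1/\alpha)N$, the sum is at most $K^{-3N}$ when $A$ is large enough. ∎

### 4.2 Optimization

We now pass from the differential to the loss. Let $Q_\theta=\theta+S[-\varepsilon,\varepsilon]^n$.

**Lemma 4.5.** *Suppose that $\theta$ is stable and $\mathcal L(\theta)\le25N\tau^8$. Then $\mathcal L$ attains its minimum over $Q_\theta$ at an interior point, and $\theta'\mapsto(f_{\theta'}(x_i))_{i\le N}$ is an immersion on $Q_\theta$.*

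*Proof.* By Lemma 4.3, the gradient in $\xi$ of each tame output stays within $L^C\varepsilon\le\tau/(2n)$ of $J_i$ in the $\ell^1$ norm. Together with stability, this gives the immersion property. It also shows that at every boundary point of $Q_\theta$, some output differs from its value at $\theta$ by at least $\varepsilon\tau/(2n)>10\sqrt N\tau^4$. Its residual then exceeds $5\sqrt N\tau^4$, so the loss exceeds $\mathcal L(\theta)$. ∎

It remains to find many points of small loss. Put
$$m=\lfloor L^{0.45}\rfloor,\qquad M=\lfloor L^{0.95}\rfloor,\qquad\ell=L-3M-m .$$
A *prefix* $\vartheta$ is a choice of the parameters of the layers $l<\ell$, each in $[-\varepsilon,\varepsilon]$. For $t\in[-L,L]^m$, extend it to a parameter $\theta(\vartheta,t)$ by setting
$$\theta_{\ell+j,1}=2^{M-(L-1-\ell-j)}\,t_j\qquad(0\le j<m),$$
and setting all other parameters of the layers $l\ge\ell$ to zero. These $m$ entries have modulus at most $L2^{-2M}\le\varepsilon$. Let $\Gamma$ be the standard Gaussian measure on $\mathbb R^m$.

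**Proposition 4.6.** *Fix a prefix $\vartheta$. With probability $1-o(1)$, uniformly in $\vartheta$, every integer $1\le H\le\exp(L^{0.02})$ satisfies*
$$\Gamma\big\{t\in[-L,L]^m:\ \mathcal L(\theta(\vartheta,t))\le25N/H\big\}\ \ge\ \tfrac14\,(2\sqrt H)^{-N}.$$

*Proof.* See Appendix B.1. ∎

We can now prove the main result.

**Theorem 4.7.** *Fix $k\ge2$, $\varsigma>0$, $\alpha>1$, and a quadratic or folding activation. Let $\mathcal D$ be a noisy dataset of level $\varsigma$ with $\alpha n\le N\le L^{4/3}$. Then, with probability $1-o(1)$ as $L\to\infty$,*
$$\log_2\mu_{\rm sp}(\mathcal D)\ \ge\ \tfrac12\,nL-O(L^{1.9}).$$

*Proof.* Let $H_1=\lceil\tau^{-8}\rceil$ and $H_2=\lfloor\exp(L^{0.02})\rfloor$, and put $\delta_1=H_1^{-1/2}$, $\delta_2=H_2^{-1/2}$. We say that $\theta$ *fits* if $\mathcal L(\theta)\le25N\delta_1^2$. We call $\theta$ *defective* if either

(a) it fits but is not stable, or

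(b) it is stable and $Q_\theta$ contains a point of loss at most $25N\delta_2^2$.

*Defective parameters are rare.* Fix $\theta$ with $\|\theta\|_\infty\le\varepsilon$. Given the inputs, $\theta$ fits only if the label vector lies in a specified ball of radius $5\sqrt N\delta_1$ in $\mathbb R^N$. This has probability at most $(CK\delta_1)^N$. By Proposition 4.4, case (a) has probability at most $(CK\delta_1)^NK^{-3N}\le(\delta_1/K)^N$.

For (b), condition on inputs for which $\theta$ is stable, and cover $[-\varepsilon,\varepsilon]^n$ by at most $\delta_2^{-n}$ cubes of side $\delta_2$. Tame outputs are $L^C$-Lipschitz in $\xi$. Thus (b) forces the labels of the tame samples into one of at most $\delta_2^{-n}$ cubes of side $L^C\delta_2$. This has probability at most
$$\delta_2^{-n}(KL^C\delta_2)^{(N+n)/2}\le L^{CN}\delta_2^{(N-n)/2}\le(\delta_1/K)^N .$$
The last step uses $N-n\ge(1-1/\alpha)N$ and the fact that $\log(1/\delta_1)$ is bounded by a power of $\log L$.

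*Most prefixes lead to a spurious minimum.* Fix $\vartheta$. By Fubini's theorem and Markov's inequality, with probability at least $1-8(2/K)^N$, the set of $t\in[-L,L]^m$ for which $\theta(\vartheta,t)$ is defective has $\Gamma$-measure less than $\frac14(\delta_1/2)^N$. Now apply Proposition 4.6 with $H_1$ and with $H_2$. With probability $1-o(1)$, some $\theta=\theta(\vartheta,t)$ fits and is not defective, and moreover $\inf\mathcal L\le25N\delta_2^2$. In this event we call $\vartheta$ *successful*. Such a $\theta$ is stable, so Lemma 4.5 provides a local minimum in $Q_\theta$. It is spurious because (b) fails.

*Counting.* By Fubini and Markov again, with probability $1-o(1)$ the successful prefixes fill at least half of the cube of all prefixes. The minimum produced by $\vartheta$ differs from $\vartheta$ by at most $\varepsilon2^{-(L-1-l)}$ in each coordinate of layer $l<\ell$. Each layer $1\le l<\ell$ has $\kappa$ coordinates. A single minimum therefore accounts for at most a fraction $\prod_{1\le l<\ell}2^{-\kappa(L-1-l)}$ of the cube. Hence the number of distinct minima obtained is at least
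$$\tfrac12\prod_{1\le l<\ell}2^{\kappa(L-1-l)}=2^{\kappa L^2/2-O(M^2)}=2^{nL/2-O(L^{1.9})}.$$

*Nondegeneracy.* Fix the inputs. All these minima lie in the open set where $\Phi(\theta)=(f_\theta(x_i))_i$ is an immersion. Consider the map $(\theta,v)\mapsto\Phi(\theta)+v$ from its $N$-dimensional normal bundle to $\mathbb R^N$. A point $\theta$ is critical for the labels $y$ exactly when $y-\Phi(\theta)$ is a normal vector. It is then degenerate only if $y$ is a critical value of this map (Milnor, 1963, §6). By Sard's theorem, these $y$ form a null set.

In the folding case, the part of the bundle over $\{\eta_l=0\}$ has dimension $N-1$, so its image is also null. Thus, almost surely, all our minima are nondegenerate and lie in the domain of Lemma 4.1. That domain is dense in $\mathbb R^n$, so they are spurious for the original network as well. ∎

For the quadratic activation, algebra supplies the matching upper bound.

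**Corollary 4.8.** *For the quadratic activation, under the hypotheses of Theorem 4.7, with probability $1-o(1)$ both $\log_2\mu(\mathcal D)$ and $\log_2\mu_{\rm sp}(\mathcal D)$ equal $\frac12nL+O(L^{1.9})$.*

*Proof.* In each of the $k^{L-1}$ charts, $\mathcal L$ and its partial derivatives have degree at most $2^{L-l}$ in each coordinate of layer $l$. By the multihomogeneous Bézout theorem on $(\mathbb P^1)^n$, every dataset therefore has at most
$$k^{L-1}\,n!\;2^{kL(L+1)/2+1}=2^{nL/2+O(L\log L)}$$
nondegenerate complex critical points. ∎

*Remark 4.1.* The same upper bound holds for all strict local minima. Indeed, finitely many of them in a chart persist when a small generic linear function is added to the loss. This makes all critical points nondegenerate and respects the degree bounds.

*Remark 4.2.* In the quadratic case, the minima we construct are distinct as functions. They satisfy $w_l[0]=1$ for $l\le L-2$ and $w_{L-1}[0]\ne0$. As polynomials in $x[0]$, the hidden entries $\varphi_l[0]$ are then monic, and $\varphi_l[0]-w_l[0]\varphi_{l-1}[0]^2$ is constant. Two nonconstant monic polynomials whose squares differ by a constant are equal. So the output determines $w_{L-1}[0]$ and every $\varphi_l[0]$, and by translation every $\varphi_l$. It then determines all weights, since $1,\varphi_{l-1}[0]^2,\dots,\varphi_{l-1}[p]^2$ are linearly independent.

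### 4.3 Networks Without Biases

We turn to the model of Shahverdi et al. (2025), with filter size $k$ and scalar output. The activation is $x^r$ with $r\ge2$, there are no biases, and layer $l$ has a stride $s_l\ge1$, so that its convolution reads $\sum_jw_l[j]\,x[s_lq+j]$. For large generic datasets, they bound the number of nonzero critical points, up to rescaling, by the generic Euclidean distance degree $\mathrm{gED}$ of the neuromanifold.

**Theorem 4.9.** *Assume that $r^{L-1}\ge6pL$, and put $R=r^{pL(L-1)/2}$. For all sufficiently large $N$, there is a nonempty open set of datasets of size $N$ whose loss has at least*
$$\tfrac12\,(6pL)^{-pL}\,R$$
*nonzero local minima, up to rescaling. On the other hand, $\mathrm{gED}\le4^{kL}L^{pL}R$.*

*Proof.* See Appendix B.2. ∎

For fixed $k$, the two bounds differ by a factor $2^{O(L\log L)}$ that is independent of $r$. Their logarithms are thus asymptotic both as $L\to\infty$ and as $r\to\infty$.

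## 5 CONCLUSIONS AND FUTURE WORK

We have determined the typical number of local minima of deep quadratic CNNs to leading order in the exponent, and found that it agrees with the algebraic bound. The lower bound carries over to GELU and SiLU because the quadratic network sits inside a smooth extension of their parameter spaces.

Several limitations remain. The minima we count fit the noisy labels almost exactly and are very sharp. For folding activations they also require large weights. We make no claim about how often gradient descent reaches them, or about the number of minima of large loss. For non-polynomial activations we count in weight space and have no matching upper bound.

Our argument also needs a local extremum of the activation, which excludes ReLU and tanh. It would be interesting to treat these, to allow several channels, and to go beyond $N=L^{4/3}$. Finally, Theorem 4.9 is a worst-case statement, and the typical count without biases remains open.

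## A ESTIMATES ON THE DIFFERENTIAL

### A.1 Proof of Lemma 4.3

**Angle coordinates.** For $l\ge1$, write layer $l$ of (2) as $U_l=\Psi(\theta_l,U_{l-1})$. Each entry of $\Psi$ involves $k$ entries of $U_{l-1}$, and $\Psi(0,\cdot)$ applies $g$ entrywise.

Along a tame orbit, $a_l[q]$ is at distance at least $\lambda^2/2$ from $\pm2$, and $a_l[q]=T(a_{l-1}[q])+O(\varepsilon)$. In particular $|a_{l-1}[q]|\ge\lambda/2$. It follows that, for $\|\theta_l\|_\infty\le2\varepsilon$ and within distance $\lambda^3$ of the orbit, $\Psi$ is smooth with first and second derivatives bounded by $L^C$. In this region, using $\ell^\infty$ vector and operator norms,
$$\Psi=g+O(L^C\varepsilon),\qquad\partial_U\Psi=2D_l+O(L^C\varepsilon).\tag{4}$$
Here $D_l$ is the rectangular diagonal matrix of the signs of the $a_{l-1}[q]$.

**The shadow.** Suppose that the angles $U_0[q],\dots,U_t[q]$ lie in $[\lambda,\pi-\lambda]$. Their shadow is the point $u\in[0,\pi]$ obtained by pulling back $U_t[q]$ through $t$ inverse branches of $g$, chosen so that $g^l(u)$ and $U_l[q]$ are on the same side of $\pi/2$ for $l<t$. Let $\hat u_q$ be the shadow for the last layer $t$ that contains position $q$.

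Claim 4 is immediate from this definition. Since the inverse branches contract by $1/2$, (4) gives
$$|g^l(\hat u_q)-U_l[q]|\le L^C\varepsilon.\tag{5}$$

**Claims 1 and 2.** The entries at position $q$ depend only on $x[q],x[q+1],\dots$. We reveal the input from right to left. Suppose that the entries $x[q']$ with $q'>q$ have been revealed, and that tameness holds at those positions. Then
$$a_0[q]=x[q]+e_0,\qquad a_l[q]=T(a_{l-1}[q])+e_l(a_{l-1}[q]),$$
where the constant $e_0$ and the functions $e_l$ are already determined and are $O(\varepsilon)$ in $C^1[-2,2]$.

Let $X_t$ be the set of values $x[q]\in[-1,1]$ for which position $q$ is tame up to layer $t$. The shadow up to layer $t$ is injective on $X_t$. Indeed, it determines $a_t[q]$ and the signs of the earlier entries, and $T+e_l$ is strictly monotone on each of the intervals $\pm[\lambda/2,2]$. By (4), its derivative with respect to $\arccos(x[q]/2)$ has modulus $(1+O(L^C\varepsilon))^{t+1}\ge1/2$.

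The angle $\arccos(x[q]/2)$ has density at most $K$. Hence, on $X_t$, the shadow has density at most $2K$, and so does its image $U_t[q]$ under $g^t$. Tameness can first fail at layer $t+1$ only if $U_t[q]$ is within $\lambda$ of $0$, $\pi/2$ or $\pi$, which has probability at most $8K\lambda$. Summing over the $O(L^2)$ entries, and adding the probability that $x\notin[-1,1]^d$, proves claim 1. Multiplying the conditional density bounds for $q=p,\dots,0$ proves claim 2.

**Claim 3.** Move the parameter from $\theta$ to $\theta+S\xi$ along a segment. As long as the orbit stays within $\lambda^3$ of the original one, (4) gives
$$\frac{\partial U_{l'}}{\partial U_l}=2^{l'-l}\big(D_{l'}\cdots D_{l+1}+O(L^C\varepsilon)\big).\tag{6}$$
The factor $2^{l'-l}$ is compensated by $S$, so the derivative of every $U_{l'}$ in $\xi$ is at most $L^C$. The orbit thus moves by at most $L^C\varepsilon<\lambda^3$, and by continuity it never leaves the neighborhood.

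By (6), the derivative of $U_{L-1}[0]$ in $\xi_l$ is $\pm\partial U_l[0]/\partial\theta_l+O(L^C\varepsilon)$. The sign is the same as along the shadow orbit. By (5) and the bound on second derivatives, $\partial U_l[0]/\partial\theta_l$ changes by $O(L^C\varepsilon)$ if it is evaluated at $\theta_l=0$ along the shadow orbit. Finally,
$$f_\theta=2\cos U_{L-1}[0]+\theta_*\,\psi_{\eta_{L-1}}(2\cos U_{L-2}[0]),$$
with $\theta_*=O(\varepsilon)$. The gradient therefore differs from $J(\hat u)$ by $O(L^C\varepsilon)$, and both are bounded by $L^C$. ∎

### A.2 Proof of Proposition 4.2

We begin with a statement in one variable.

**Lemma A.1.** *For every $A\ge1$ there is $A'$ such that the following holds for large $L$. Let*
$$F(s)=\sum_{l=0}^L\gamma_l\cot(\pi2^ls)+\sum_{l=0}^L\beta_l\sin(2\pi2^ls)$$
*have real coefficients of maximal modulus $1$. Then $|\{s\in[0,1]:|F(s)|\le\exp(-\log^{A'}L)\}|\le\log^{-A}L$.*

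*Proof.* Call a quantity *negligible* if, for every $A''$, it is eventually at most $\exp(-\log^{A''}L)$. If the lemma fails, then along a sequence $L\to\infty$ there are functions $F$ that are negligible on a set of measure at least $\rho=\log^{-A}L$. We show that all their coefficients tend to zero, which is a contradiction. All estimates below are uniform in $l$.

*Removing high frequencies.* Let $\nu$ be the least integer with $2^{\nu-1}\ge2/\rho$, and put $X=8^\nu$. Fix $l$ and use the variable $t=2^{l+\nu}s$, on a circle of length $2^{l+\nu}$. The terms of $F$ become multiples of $\cot(\pi t/2^i)$ and $\sin(2\pi t/2^i)$, and the index $l$ corresponds to $i=\nu$.

Translate the set where $F$ is negligible by $0,1,\dots,2^{\nu-1}-1$. By Cauchy–Schwarz, two of these translates intersect in relative measure at least $\rho^2/2$. So there is an integer $1\le e<2^{\nu-1}$ such that
$$\Delta(t)=F(t+e)-F(t)$$
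is negligible on a set of that relative measure. The terms with $i\le0$ have period $1$ and cancel in $\Delta$. Hence $G(t)=\sin(\pi t)\Delta(t)$ is a trigonometric polynomial with frequencies in $[-2\pi,2\pi]$.

*Finding a disc on which $G$ is negligible.* For real $t$ and $i\ge1$,
$$|\sin(\pi t)\cot(\pi t/2^i)|\le\min\big(2^i,|\cot(\pi t/2^i)|\big),$$
and the right side has mean $O(i)$. Thus $|G|$ has mean $O(L^2)$ on the real line. By the frequency bound and subharmonicity, its mean on the line $\operatorname{Im}t=y$ is $O(L^2e^{2\pi|y|})$. By the sub-mean value inequality, the average of $\sup_{|t-j|\le12X}|G|$ over the integers $j$ in a period is at most $L^2e^{CX}$.

For a fraction at least $\rho^2/4$ of these integers, $\Delta$ is negligible on a subset of $[j,j+1]$ of measure at least $\rho^2/4$. By Markov's inequality, one of them has supremum at most $\Lambda=8L^2e^{CX}/\rho^2$. The quantities $\log\Lambda$, $X$ and $1/\rho$ are bounded by powers of $\log L$. Theorem 3.2 now shows that $G$ is negligible on the disc $|t-j|\le X$.

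*The cotangent coefficients.* Put $R_v=\sum_{1\le i\le v}2^i\gamma_{l+\nu-i}$, where missing coefficients are zero. Let $v(e)\le\nu-2$ be the $2$-adic valuation of $e$. If an integer $j'$ has valuation $v\in\{\nu-1,\nu\}$, then $j'+e$ has valuation $v(e)$. Computing the residue of $\Delta$ at $j'$ gives
$$|G(j')|=|R_{v(e)}-R_v|.$$
Both valuations occur in our disc, so $R_\nu-R_{\nu-1}=2^\nu\gamma_l$ is negligible. This holds for every $l$.

*The sine coefficients.* Outside a set of measure $O(1/L)$, all the cotangents in $F$ have modulus at most $L^2$. So the sine part of $F$ is itself negligible on a set of measure at least $\rho/2$. Repeat the first two steps for this part, with $\rho/2$ in place of $\rho$, and with $G=\Delta$, which now has no poles. We find that
$$\Delta(t)=\sum_{i\ge1}2\beta_{l+\nu-i}\,\sin(\pi e/2^i)\cos\big(2\pi(t+e/2)/2^i\big)$$
is negligible on an interval of length $2X$.

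Average $\Delta(t)\exp(-2\pi\mathrm it/2^\nu)$ over this interval. The frequency $2\pi/2^\nu$ contributes a term of modulus $|\beta_l|\sin(\pi e/2^\nu)\ge2^{1-\nu}|\beta_l|$. All other frequencies are at distance at least $\pi2^{-\nu}$ from it, and their amplitudes sum to $O(\nu)$. They contribute $O(\nu2^\nu/X)$. Therefore $|\beta_l|\le O(\nu2^{-\nu})+o(1)$, which tends to zero. ∎

We are ready to prove Proposition 4.2.

*Proof.* We use the identities
$$\frac{8\cos^3v}{\sin2v}=\frac4{\sin v}-4\sin v,\qquad\frac1{\sin v}=\cot\frac v2-\cot v .$$
With $u_0=2\pi s$, they put the right side of (3) in the form of Lemma A.1. The coefficients are $\beta_l=-4\chi\xi_{l+1,\eta}$ for $l\le L-2$, $\beta_{L-1}=\beta_L=0$, and $\gamma_l=c_l-c_{l-1}$, where
$$c_{-1}=0,\qquad c_l=\xi_{l,0}-\beta_l+2\sum_{j=1}^p\xi_{l,j}\cos(2^lu_j)\quad(0\le l<L),\qquad c_L=2\xi_* .$$

Since $\|\xi\|_\infty=1$, and $\chi\neq0$ whenever the coordinates $\xi_{l,\eta}$ are present, one of the numbers $\xi_*$, $\beta_l$, $\xi_{l,0}-\beta_l$, $\xi_{l,j}$ $(j\ge1)$ has modulus at least $c$. In the last two cases, $|c_l|\ge1/L$ outside a set of $(u_1,\dots,u_p)$ of measure $O(L^{-1/2})$. Indeed, either the constant term of $c_l$ dominates, or one of its cosines has a coefficient bounded away from zero.

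So, outside this set, the largest of the $|\gamma_l|$ and $|\beta_l|$ is at least $L^{-3}$. Normalize it to $1$ and apply Lemma A.1 in the variable $u_0$, with exponent $A+1$. Finally, $|\sin(2^{L-1}u_0)|\ge1/L$ outside a set of measure $O(1/L)$. Increasing $A'$ absorbs the resulting factor $L^{-4}$. ∎

## B REMAINING PROOFS

### B.1 Proof of Proposition 4.6

With probability $1-o(1)$, all inputs are $\theta(\vartheta,0)$-tame and all labels lie in $[-1,1]$. We work on this event. For the $i$-th sample at $t=0$, put $v_i=U_\ell[0]$ and $u_i=U_\ell[1]$. The samples are independent. By Lemma 4.3, and since $g$ preserves measure, each pair $(v_i,u_i)$ has density at most $K^C$ on the tame event.

**Linearization.** Let $V=U_{\ell+m-1}[0]$. The last $3M$ layers are exact Chebyshev maps, so the output equals $2\cos(2^{3M}V)$. By the bounds on $\Psi$ in Appendix A.1, the first and second derivatives of the angles up to layer $\ell+m-1$ in the $m$ variable parameters are at most $L^{Cm}$. These parameters have modulus at most $L2^{-2M}$. So the angles stay in the neighborhood where those bounds hold, and linearizing $2^{3M}V$ causes an error of at most $L^{Cm}2^{-M}\le2^{-M/2}$. Computing the derivative at $t=0$ gives
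$$f_{\theta(\vartheta,t)}(x_i)=2\cos\big(2^{L-1-\ell}v_i+(Bt)_i\big)+O(2^{-M/2}),\qquad B_{ij}=-2^M\,\frac{\cos(2^ju_i)}{\sin(2^jv_i)}.\tag{7}$$

We claim that, with probability $1-o(1)$,
$$\|B^\top h\|_\infty\ge L\quad\text{for all }h\in\mathbb Z^N\text{ with }0<\|h\|_\infty\le2\exp(L^{0.02}).\tag{8}$$

**A bound on minors.** For $s\le m$ and distinct indices $i_1,\dots,i_s$, let
$$\Delta_s=\det\left(\frac{\sin(2^ju_{i_a})}{\sin(2^jv_{i_a})}\right)_{1\le a\le s,\ 0\le j<s},\qquad\Delta_0=1 .$$
As a function of $u_{i_s}$, this is a sum of at most $2m$ exponentials. Its coefficient of $\sin(2^{s-1}u_{i_s})$ has modulus at least $|\Delta_{s-1}|$. By Theorem 3.1, the inequality $|\Delta_s|<L^{-8m^2}|\Delta_{s-1}|$ has probability at most $K^CL^{-4m}$. There are at most $L^{2m}$ tuples of indices. So with probability $1-o(1)$, all of them satisfy
$$|\Delta_s|\ge L^{-8m^2s}.\tag{9}$$

**Proof of (8).** Fix $h$ with support of size $s'\ge1$. Choose $s=\min(s',m)$ indices $i_1,\dots,i_s$ in the support. Fix all the other samples and all the $v_i$, and consider the map
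$$[0,\pi]^s\ni(u_{i_1},\dots,u_{i_s})\longmapsto\big(2^{-M}(B^\top h)_j\big)_{0\le j<s}.$$
Its Jacobian has modulus at least $|\Delta_s|$. Its components are polynomials of degree at most $2^m$ in the $\cos u_{i_a}$. By Bézout's theorem, each value has at most $2^{ms}$ preimages with nonzero Jacobian. By the area formula, the probability that (9) holds and $\|B^\top h\|_\infty<L$ is at most
$$\big(K^C\cdot2^m\cdot2L2^{-M}\cdot L^{8m^2}\big)^s\le2^{-Ms/2},$$
because $m^2\log L=o(M)$.

There are at most $\exp(2L^{0.02}s')$ vectors $h$ in (8) with support of size $s'$. The terms with $s'\le m$ have sum $o(1)$ since $L^{0.02}=o(M)$. The terms with $s'>m$ have sum $o(1)$ since $NL^{0.02}\le L^{1.36}=o(Mm)$. This proves (8).

**Equidistribution.** Consider the trigonometric polynomial on $\mathbb R^N$
$$P(\omega)=\Big(1-\frac{H+1}{2N}\sum_{i}(1-\cos\omega_i)\Big)\prod_{i}\cos^{2H}(\omega_i/2).$$
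It satisfies $P\le1$ and has degree at most $H+1$ in each variable. The moduli of its coefficients sum to at most $H+2$.

The mean of $\cos^{2H}(\omega/2)$ is $4^{-H}\binom{2H}H\ge1/(2\sqrt H)$. Under this weight, normalized to mass one, $1-\cos\omega$ has mean $1/(H+1)$. So the constant coefficient of $P$ is at least $\frac12(2\sqrt H)^{-N}$.

Set $\omega_i(t)=2^{L-1-\ell}v_i+(Bt)_i-\arccos(y_i/2)$. By (8), each nonconstant character in $P(\omega(t))$ has $\Gamma$-mean of modulus at most $e^{-L^2/2}$. Hence
$$\Gamma\{t\in[-L,L]^m:P(\omega(t))>0\}\ \ge\ \tfrac12(2\sqrt H)^{-N}-(H+2+2m)\,e^{-L^2/2}\ \ge\ \tfrac14(2\sqrt H)^{-N}.$$
Where $P>0$, we have $\sum_i(1-\cos\omega_i)\le2N/H$. Since $(2\cos a-2\cos b)^2\le8(1-\cos(a-b))$, formula (7) gives
$$\sqrt{\mathcal L(\theta(\vartheta,t))}\le4\sqrt{N/H}+C\sqrt N\,2^{-M/2}\le5\sqrt{N/H}.\qquad∎$$

### B.2 Proof of Theorem 4.9

The notation in this proof is independent of that in Sections 4.1 and 4.2. Put $m_l=r^{L-1-l}$.

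**The upper bound.** The formula of Shahverdi et al. (2025, Section 4.2) reads
$$\mathrm{gED}=\sum_{\mathbf a\in\{0,\dots,p\}^L}(-1)^{|\mathbf a|}\big(2^{pL+1-|\mathbf a|}-1\big)\frac{(pL-|\mathbf a|)!}{\prod_l(p-a_l)!}\prod_l\binom k{a_l}m_l^{\,p-a_l}.$$
The power of two is at most $2^{kL}$, the multinomial coefficient is at most $L^{pL}$, and $\prod_lm_l^{p-a_l}\le R$. The products of binomial coefficients sum to at most $2^{kL}$. This gives the stated bound.

**Fixing the last layers.** We work in the chart where $w_l[0]=1$ for all $l$ and the output is multiplied by a scalar $c$. Call layer $l$ *early* if $m_l\ge6pL$, and *late* otherwise. Number the pairs $(l,j)$, with $l$ early and $1\le j\le p$, lexicographically by $\nu=1,\dots,n'$. For $\nu=(l,j)$, put
$$t_\nu=w_l[j]/w_l[j-1],\qquad M_\nu=m_l,\qquad S_\nu=s_0\cdots s_{l-1},\qquad q_\nu=S_1+\dots+S_\nu .$$
We restrict to the open set where all $t_\nu>0$. Let $Z$ be its subset on which $c=1$ and every late filter equals $(1,0,\dots,0)$.

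Let $\mathcal L_0$ be the loss of the samples $(e_0,1)$ and $(e_q,0)$ for all positions $q>q_{n'}$, where $e_q$ are the coordinate vectors. It vanishes exactly on $Z$. Indeed, the output at $e_0$ is $c$, and on $Z$ the network does not see positions beyond $q_{n'}$. If $c=1$ and a late filter has another nonzero entry, then the rightmost position $q$ reached through nonzero entries exceeds $q_{n'}$. It is reached by a unique path, so the output at $e_q$ is nonzero.

**Monomials on $Z$.** The expansion of the output on $Z$ can be described as follows. Divide $[0,1)$ into $m_0$ equal cells. For each early layer $l$, group the cells into $m_l$ consecutive equal blocks, and choose one filter index for each block. A cell then carries the set $\Sigma$ of all pairs $(l,j)$ with $j$ at most the index chosen for it in layer $l$. Its position is $\sum_{\nu\in\Sigma}S_\nu$. Each choice contributes the term
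$$\prod_\nu t_\nu^{M_\nu b_\nu}\prod_{\text{cells}}x[\text{position}],$$
where $b_\nu$ is the fraction of cells whose set contains $\nu$.

Now take any numbers $b_\nu\in M_\nu^{-1}\mathbb Z$ with $1-\nu/n'<b_\nu\le1-(\nu-1)/n'$. Giving $\nu$ to the cells in $[0,b_\nu)$ is an admissible choice, and in it every set is an initial segment. Let $\mathfrak m$ be its monomial in $x$.

Assign to $\nu$ the weight $\omega_\nu=(n'+1-\nu)S_\nu$. The ratios $\omega_\nu/S_\nu$ decrease strictly, so an initial segment is the unique heaviest set with its position. Consequently, among the terms containing $\mathfrak m$, the total weight is maximal only if every set is an initial segment. In that case $\mathfrak m$ forces the fractions to be the chosen $b_\nu$.

Substitute $t_\nu\mapsto\Lambda^{\omega_\nu/M_\nu}t_\nu$ and let $\Lambda\to\infty$. There is no cancellation, as all terms have positive coefficients. So the coefficient of $\mathfrak m$, suitably normalized, converges locally uniformly to $\prod_\nu t_\nu^{M_\nu b_\nu}$. Coefficients of a polynomial are linear combinations of its values at finitely many fixed points $x_i$. Therefore every polynomial $P(t)$ with exponents in the above box is a limit, in the rescaled variables, of functions
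$$F(\mathbf w)=\sum_iy_i\varphi_{\mathbf w}(x_i).$$

**Creating the minima.** The $\nu$-th exponent ranges over at least $\lfloor M_\nu/n'\rfloor$ consecutive integers. We may thus take $P=\pm\prod_\nu P_\nu(t_\nu)$, where $P_\nu$ has $\lfloor M_\nu/n'\rfloor-1$ positive roots, all simple. These roots delimit
$$\prod_\nu\big(\lfloor M_\nu/n'\rfloor-2\big)\ \ge\ \prod_\nu\frac{M_\nu}{2pL}\ \ge\ (6pL)^{-pL}R$$
bounded boxes. For one choice of sign, $P$ is positive inside at least half of them, and it vanishes on their boundaries. Fix a function $F$ close enough to $P$ that, on each of these boxes, its maximum exceeds its maximum on the boundary.

Add the samples $(\eta x_i,y_i)$, where $\eta>0$. By homogeneity, the loss becomes
$$\mathcal L_0-2\eta^{m_0}F+O(\eta^{2m_0})+\text{const},$$
uniformly on compact sets. Thicken each box by a closed ball transverse to $Z$. Take the ball so small that $c\ne0$ on it, and that $F$ on $(\partial\,\text{box})\times\text{ball}$ remains below its maximum on the box. On $\text{box}\times\partial\,\text{ball}$, the function $\mathcal L_0$ is bounded away from zero.

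For small $\eta$, the minimum of the loss on each thickened box is therefore strictly smaller than its minimum on the boundary. This produces one interior local minimum per box. These finitely many strict inequalities persist when the data are perturbed, and when any fixed number of samples with sufficiently small inputs is added. ∎
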